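\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Shat}{\widehat{\mathcal{S}}^N}
\newcommand{\Fhat}{\widehat{F}^N}
\newcommand{\Phat}{\widehat{\mathbb{P}}^N}
\newcommand{\Err}{\widehat{\Delta}^N}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\CVaRhat}{\widehat{\operatorname{CVaR}}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\epsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

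\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Exponential Convergence for Sample Average Approximation of CVaR-based Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cherukuri (2022) studied variational inequalities whose map is the component-wise conditional value-at-risk (CVaR) of a bounded random function. His main theorem states that, for Lipschitz functions, the solutions of the sample average problem converge exponentially, with explicit constants. We give a short proof from first principles, based on two observations. First, the empirical CVaR always lies between two ordinary sample means, each an unbiased estimate of the true CVaR. Second, an error that is large at one point remains large on a shrunken copy of the convex hull of the feasible set, so Fubini's theorem turns a pointwise bound into a uniform one. No concentration theorem for the CVaR and no covering number estimate is invoked. The resulting bound implies the original one with its constants, except that the prefactor is not allowed to drop below $4n$, where $n$ is the dimension. An example shows that the original statement is false without a floor of this kind.
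\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\XX \subset \real^n$ and $\UU \subset \real^m$ be nonempty compact sets, let $u$ have distribution $\Pb$ on $\UU$, and let $f_1,\dots,f_n : \XX \times \UU \to \real$ be continuous. For a risk level $\alpha \in (0,1)$, define $F : \XX \to \real^n$ through the conditional value-at-risk (CVaR),
\begin{align}\label{eq:F}
  F_i(x) := \CVaR_\alpha^\Pb[f_i(x,u)] = \inf_{t \in \real} \Bigl\{ t + \frac{1}{\alpha} \Eb_\Pb [f_i(x,u) - t]_+ \Bigr\}.
\end{align}
The variational inequality $\VI(\XX,F)$ asks for a point $x^* \in \XX$ with
\begin{align}\label{eq:vi}
  (x - x^*)^\top F(x^*) \ge 0 \quad \text{for all } x \in \XX.
\end{align}
Its sample average approximation replaces $\Pb$ by the empirical distribution of $N$ independent samples. The main theorem of Cherukuri~\cite[Theorem 3]{C22} concerns functions $f_i$ that are Lipschitz in $x$. It bounds the probability that some approximate solution is farther than $\eps$ from the true solution set by $\gamma e^{-\beta N}$, where $\gamma$ and $\beta$ are explicit and $\beta$ is linear in $\alpha$. Our purpose is to give a simpler proof of this theorem.

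The proof in~\cite{C22} imports the deviation inequality of Wang and Gao~\cite{WG10} for the empirical CVaR. Following Shapiro and Xu~\cite{SX08}, it makes this inequality uniform in $x$ by means of a net, whose size is estimated in two lemmas on covering numbers. It concludes with an imported sensitivity result for generalized equations. All of the probabilistic difficulty is thus contained in the Wang--Gao inequality.

Several other routes to such an inequality are known. Brown~\cite{B07} handled overestimation of the CVaR by freezing $t$ in~\eqref{eq:F} at the true quantile. Underestimation is harder, because the empirical minimizer $t$ depends on the samples. The bounds obtained from the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{TL19} or the Wasserstein distance~\cite{PB19} have $\alpha^2$ in place of $\alpha$ in the exponent, which is too weak here. Wang, Kallus, and Sun~\cite[Appendix C]{WKS23} remark that the proof in~\cite{WG10} involves casework and appears to need a continuous distribution, and they give another one using quantile integrals and order statistics. Mansouri~\cite[Lemma 4.1]{M26} obtains the right order in $\alpha$, with unspecified constants, from a relative Bernstein inequality that is uniform in $t$. Closest to our argument is the work of Mhammedi, Guedj, and Williamson~\cite{MGW20}. They control underestimation by weighting the samples with the optimal dual density of the true CVaR. Since these weights need not average to one over the sample, they introduce an auxiliary estimator, derive a variational formula for it, and compare it with the empirical CVaR.

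We borrow Brown's choice of $t$ and the weight of~\cite{MGW20}. What we add is that both belong to a single \emph{affine} function of $t$, whose two endpoint values trap the empirical CVaR. For uniformity in $x$, we borrow the device of shrinking a convex set toward an optimizer from the analysis of universal portfolios by Blum and Kalai~\cite{BK99}; see also~\cite{HAK07}. Relating a supremum to the volume of an excursion set is likewise familiar for random fields, see e.g.~\cite{ABL12}. The contributions are the following.
\begin{enumerate}
  \item We bound the error of the empirical CVaR, deterministically, by the errors of two sample means (Lemma~\ref{le:sandwich}). This treats both tails at once, allows atoms, and uses no empirical quantile. Chernoff's method then gives the inequality imported in~\cite{C22}, with its constants $6$ and $11$ improved to $4$ and $3$.
  \item We replace the net and the covering lemmas by one application of Fubini's theorem (Proposition~\ref{pr:uniform}).
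  \item We deduce the main theorem of~\cite{C22} with the same $\beta$ and with $\max\{\gamma,4n\}$ as the prefactor (Theorem~\ref{th:main}). The argument of~\cite{C22} presupposes $\gamma \ge 6n$, and its statement can fail for small $\gamma$ (Remark~\ref{re:floor}). Asymptotic consistency~\cite[Theorem 1]{C22} is obtained along the way.
\end{enumerate}
All references are given for credit only; the proofs below rely on none of them.

\medskip\noindent
\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm, $[n] := \{1,\dots,n\}$, $[v]_+ := \max\{v,0\}$, and $D := \diam(\XX)$. For sets $\mathcal{A}, \Scal \subset \real^n$, put $\dist(x,\Scal) := \inf_{y \in \Scal} \norm{x-y}$ and $\Db(\mathcal{A},\Scal) := \sup_{x \in \mathcal{A}} \dist(x,\Scal)$. As $\XX$ is not assumed convex, solution sets may be empty, and we set $\dist(x,\emptyset) = \infty$ and $\Db(\emptyset,\Scal) = 0$.

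\section{Preliminaries}\label{sec:prelims}

This section records a few direct consequences of the definitions.

\subsection{Variational Inequality}

For a continuous map $F : \XX \to \real^n$, let $\SOL(\XX,F)$ be the set of solutions of~\eqref{eq:vi}. The classical \emph{gap function}~\cite{FP03},
\begin{align}\label{eq:gap}
  g(x) := \max_{y \in \XX} \, (x-y)^\top F(x), \qquad x \in \XX,
\end{align}
is continuous and nonnegative, and it vanishes exactly on $\SOL(\XX,F)$.

\subsection{Risk Measures}\label{sec:risk}

The CVaR of a bounded random variable $Z$ under a distribution $\Qb$ is~\cite{RU02}
\begin{align}\label{eq:cvar}
  \CVaR_\alpha^\Qb[Z] := \inf_{t \in \real} \Bigl\{ t + \frac{1}{\alpha} \Eb_\Qb[Z-t]_+ \Bigr\}.
\end{align}
If $0 \le Z \le 1$, the expression in braces is decreasing for $t \le 0$ and equals $t$ for $t \ge 1$. The infimum may then be restricted to $t \in [0,1]$, and its value lies in $[0,1]$.

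The CVaR is monotone in $Z$, and substituting $at+b$ for $t$ gives $\CVaR_\alpha^\Qb[aZ+b] = a \CVaR_\alpha^\Qb[Z] + b$ for $a > 0$ and $b \in \real$. These two facts imply
\begin{align}\label{eq:nonexp}
  \bigl| \CVaR_\alpha^\Qb[Z] - \CVaR_\alpha^\Qb[Z'] \bigr| \le \sup |Z - Z'|.
\end{align}

\section{Sample Average Approximation of $\VI(\XX,F)$}\label{sec:saa}

Draw $\uhat^1, \uhat^2, \dots$ independently from $\Pb$. Let $\Pb^N$ be the joint law of the first $N$ samples and $\Phat$ their empirical distribution. We write $\CVaRhat^N_\alpha$ for~\eqref{eq:cvar} with $\Qb = \Phat$, and set $\Fhat_i(x) := \CVaRhat^N_\alpha[f_i(x,u)]$. The two solution sets and the approximation error are
\begin{align*}
  \Scal := \SOL(\XX,F), \qquad \Shat := \SOL(\XX,\Fhat), \qquad \Err(x) := \norm{\Fhat(x) - F(x)}.
\end{align*}
By~\eqref{eq:nonexp}, $F$ is continuous and $\Fhat$ is jointly continuous in $x$ and the samples. In particular, $\Shat$ has a compact graph as a function of the samples, and all events below are measurable.

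Let $\ell$ and $L$ be the minimum and the maximum of $f_i(x,u)$ over $i \in [n]$, $x \in \XX$, and $u \in \UU$. We assume $L > \ell$ and $D > 0$, since otherwise $\Shat = \Scal$.

\subsection{Pointwise Convergence of $\Fhat$}

The key step is the following inequality, which holds for every realization of the samples.

\begin{lemma}[Reduction to two sample means]\label{le:sandwich}
  For every measurable $Z : \UU \to [0,1]$, there are measurable functions $V_0, V_1 : \UU \to [0,1]$, not depending on the samples, such that $\Eb_\Pb V_0 \le \alpha$, $\Eb_\Pb V_1 \le \alpha$, and
  \begin{align}\label{eq:sandwich}
    \Bigl| \CVaRhat^N_\alpha[Z] - \CVaR^\Pb_\alpha[Z] \Bigr| \le \frac{1}{\alpha} \max_{k \in \{0,1\}} \bigl| \Eb_{\Phat} V_k - \Eb_\Pb V_k \bigr|.
  \end{align}
\end{lemma}
\begin{proof}
  Let $q \in [0,1]$ be a $(1-\alpha)$-quantile of $Z$, so that $\Pb(Z > q) \le \alpha \le \Pb(Z \ge q)$. Choose $\theta \in [0,1]$ such that the weight $w := \mathbf{1}_{\{Z > q\}} + \theta \, \mathbf{1}_{\{Z = q\}}$ has $\Eb_\Pb w = \alpha$. Everywhere on $\UU$,
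  \begin{align*}
    Y_t := t + \frac{1}{\alpha} \, w \cdot (Z - t) \le t + \frac{1}{\alpha} [Z-t]_+, \qquad \text{with equality for } t = q.
  \end{align*}
  Hence, for every distribution $\Qb$ on $\UU$,
  \begin{align*}
    \min_{t \in [0,1]} \Eb_\Qb Y_t \le \CVaR^\Qb_\alpha[Z] \le \Eb_\Qb Y_q.
  \end{align*}
  Since $Y_t$ is affine in $t$, it follows that $\CVaR^\Qb_\alpha[Z]$ lies between $\Eb_\Qb Y_0$ and $\Eb_\Qb Y_1$. For $\Qb = \Pb$ these two numbers coincide, because $Y_1 - Y_0 = 1 - w/\alpha$ has mean zero. Thus both equal $\CVaR^\Pb_\alpha[Z]$. Taking $\Qb = \Phat$ now bounds the left side of~\eqref{eq:sandwich} by $\max_{k \in \{0,1\}} |\Eb_{\Phat} Y_k - \Eb_\Pb Y_k|$. Finally, $Y_0 = V_0/\alpha$ and $Y_1 = 1 - V_1/\alpha$, where $V_0 := wZ$ and $V_1 := w \cdot (1-Z)$ both lie between $0$ and $w$.
\end{proof}

The usual Chernoff computation now applies. The bound $\Eb_\Pb V_k \le \alpha$ is what makes the exponent linear in $\alpha$.

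\begin{lemma}[Pointwise exponential bound]\label{le:pointwise}
  For all $x \in \XX$, $r > 0$, and $N \ge 1$,
  \begin{align*}
    \Pb^N \bigl( \Err(x) > r \bigr) \le p_N(r) := 4n \exp \Bigl( - \frac{\alpha r^2}{3 n (L-\ell)^2} N \Bigr).
  \end{align*}
\end{lemma}
\begin{proof}
  Let $V : \UU \to [0,1]$ have mean $\mu \le \alpha$. Convexity gives $e^{\lambda V} \le 1 + (e^\lambda - 1) V$. Also, $e^\lambda - 1 - \lambda \le (e-2) \lambda^2 \le \frac34 \lambda^2$ for $|\lambda| \le 1$. For such $\lambda$, therefore,
  \begin{align*}
    \Eb_\Pb \, e^{\lambda (V - \mu)} \le e^{\mu (e^\lambda - 1 - \lambda)} \le e^{3 \alpha \lambda^2/4}.
  \end{align*}
  For $0 < s \le 1$, independence and Markov's inequality with $\lambda = \pm 2s/3$ yield
  \begin{align*}
    \Pb^N \bigl( |\Eb_{\Phat} V - \mu| > \alpha s \bigr) \le 2 e^{N (3\alpha\lambda^2/4 - |\lambda| \alpha s)} = 2 e^{-\alpha s^2 N/3}.
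  \end{align*}
  By Lemma~\ref{le:sandwich}, every measurable $Z : \UU \to [0,1]$ then satisfies
  \begin{align}\label{eq:scalar}
    \Pb^N \Bigl( \bigl| \CVaRhat^N_\alpha[Z] - \CVaR^\Pb_\alpha[Z] \bigr| > s \Bigr) \le 4 e^{-\alpha s^2 N/3}.
  \end{align}
  This also holds for $s > 1$, where the event is empty. If $\Err(x) > r$, some component of $\Fhat(x) - F(x)$ exceeds $r/\sqrt{n}$ in absolute value. So apply~\eqref{eq:scalar} with $Z = \frac{f_i(x,\cdot) - \ell}{L-\ell}$ and $s = \frac{r}{\sqrt{n}(L-\ell)}$, and sum over $i \in [n]$.
\end{proof}

\subsection{Asymptotic Consistency of $\Shat$}

To pass from maps to solution sets, we need a standard stability property, which is Lemma~3 in~\cite{C22}. The gap function gives it directly.

\begin{lemma}[Stability of the solution set]\label{le:stable}
  Every $\eps > 0$ admits a number $\delta(\eps) > 0$, independent of $N$ and of the samples, such that
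  \begin{align}\label{eq:delta}
    \max_{x \in \XX} \Err(x) \le \delta(\eps) \quad \Longrightarrow \quad \Db(\Shat,\Scal) \le \eps.
  \end{align}
\end{lemma}
\begin{proof}
  The function $g$ in~\eqref{eq:gap} is continuous and positive on the compact, possibly empty, set $\{x \in \XX : \dist(x,\Scal) \ge \eps\}$. So $g \ge c$ on this set for some $c > 0$. If $x \in \Shat$, then $(x-y)^\top \Fhat(x) \le 0$ for all $y \in \XX$, and hence
  \begin{align*}
    g(x) \le \max_{y \in \XX} \, (x-y)^\top \bigl( F(x) - \Fhat(x) \bigr) \le D \, \Err(x).
  \end{align*}
  Any positive $\delta(\eps) < c/D$ therefore satisfies~\eqref{eq:delta}.
\end{proof}

Consistency follows from continuity alone, and even comes with an exponential rate. This result is not used in the proof of the main theorem.

\begin{theorem}[Asymptotic consistency]\label{th:consistent}
  As $N \to \infty$, the probability $\Pb^N(\Db(\Shat,\Scal) > \eps)$ decays exponentially for every $\eps > 0$, and $\Db(\Shat,\Scal) \to 0$ almost surely.
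\end{theorem}
\begin{proof}
  Let $\delta = \delta(\eps)$. By uniform continuity, there is a finite set $\CC \subset \XX$ such that each $x \in \XX$ has some $x' \in \CC$ with $|f_i(x,u) - f_i(x',u)| \le \delta/(4\sqrt{n})$ for all $i$ and $u$. Then $\Err(x) \le \Err(x') + \delta/2$ by~\eqref{eq:nonexp}. Lemmas~\ref{le:pointwise} and~\ref{le:stable} give $\Pb^N(\Db(\Shat,\Scal) > \eps) \le |\CC| \, p_N(\delta/2)$. The Borel--Cantelli lemma, applied for $\eps = 1, \frac12, \frac13, \dots$, yields the second claim.
\end{proof}

\subsection{Exponential Convergence of $\Shat$}

For explicit constants, we work under the same hypothesis as~\cite{C22}.

\begin{assumption}[Lipschitz random functions]\label{as:lip}
  For some $M > 0$, all the functions $f_i(\cdot,u)$, with $i \in [n]$ and $u \in \UU$, are $M$-Lipschitz on $\XX$.
\end{assumption}

We make Lemma~\ref{le:pointwise} uniform in $x$ by integrating it over $x$.

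\begin{proposition}[Uniform exponential bound]\label{pr:uniform}
  Under Assumption~\ref{as:lip}, for all $\delta > 0$ and $N \ge 1$,
  \begin{align}\label{eq:uniform}
    \Pb^N \Bigl( \max_{x \in \XX} \Err(x) > \delta \Bigr) \le 4n \, \max \Bigl\{ 1, \frac{\sqrt{8n} \, M D}{\delta} \Bigr\}^n \exp \Bigl( - \frac{\alpha \delta^2}{37 n (L-\ell)^2} N \Bigr).
  \end{align}
\end{proposition}
\begin{proof}
  We may assume that $\XX$ is convex. Indeed, McShane's formula~\cite{McS34}, truncated at $L$,
  \begin{align*}
    (x,u) \mapsto \min \Bigl\{ L, \ \min_{y \in \XX} \bigl( f_i(y,u) + M \norm{x-y} \bigr) \Bigr\},
  \end{align*}
  extends $f_i$ continuously to the convex hull of $\XX$. This changes none of $\ell$, $L$, $M$, $D$, and it can only increase the maximum in~\eqref{eq:uniform}.

  Let $\nu$ be the uniform probability measure on $\XX$, taken within its affine hull, and put $\tau := \min\{1, \delta/(\sqrt{8n} \, M D)\}$. By~\eqref{eq:nonexp}, each $F_i$ and $\Fhat_i$ is $M$-Lipschitz, so $\Err$ is $2\sqrt{n} M$-Lipschitz. Suppose that $\Err(z) > \delta$ for some $z \in \XX$. The shrunken copy $(1-\tau) z + \tau \XX$ is contained in $\XX$ and has $\nu$-measure $\tau^{\dim \XX} \ge \tau^n$. Its points are within distance $\tau D$ of $z$, so on this copy
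  \begin{align*}
    \Err > \delta - 2 \sqrt{n} \, M \tau D \ge \Bigl( 1 - \frac{1}{\sqrt{2}} \Bigr) \delta > \frac{2\delta}{7}.
  \end{align*}
  Taking the expectation over the samples, and using Fubini's theorem and Lemma~\ref{le:pointwise},
  \begin{align*}
    \tau^n \, \Pb^N \Bigl( \max_{x \in \XX} \Err(x) > \delta \Bigr)
    & \le \Eb_{\Pb^N} \, \nu \bigl( \{ x \in \XX : \Err(x) > 2\delta/7 \} \bigr) \\
    & = \int_\XX \Pb^N \bigl( \Err(x) > 2\delta/7 \bigr) \, \nu(dx) \le p_N(2\delta/7).
  \end{align*}
  Since $3 \cdot (7/2)^2 < 37$, dividing by $\tau^n$ gives~\eqref{eq:uniform}.
\end{proof}

The main theorem is now a matter of comparing constants.

\begin{theorem}[Exponential convergence with explicit constants]\label{th:main}
  Suppose that Assumption~\ref{as:lip} holds. Let $\eps > 0$, and let $\delta = \delta(\eps)$ be any positive number satisfying~\eqref{eq:delta}. Then, for all $N \ge 1$,
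  \begin{align}\label{eq:main}
    \Pb^N \bigl( \Db(\Shat,\Scal) \le \eps \bigr) \ge 1 - \max\{\gamma(\delta), 4n\} \, e^{-\beta(\delta) N},
  \end{align}
  where $\gamma$ and $\beta$ are the constants of~\cite[Theorem 3]{C22}, namely
  \begin{align*}
    \gamma(\delta) := 6n \Bigl( \frac{12 M D}{\delta \alpha} \Bigr)^n \frac{\lceil n/2 \rceil !}{2 \pi^{n/2}}, \qquad
    \beta(\delta) := \frac{\alpha \delta^2}{44 n (L-\ell)^2}.
  \end{align*}
\end{theorem}
\begin{proof}
  By~\eqref{eq:delta}, the probability that $\Db(\Shat,\Scal) > \eps$ is at most the right side of~\eqref{eq:uniform}. As $37 < 44$, only the prefactors remain to be compared. Let $k := \lceil n/2 \rceil$. From $\log k! \ge \int_1^k \log t \, dt$ and $n/2 \le k \le (n+1)/2$, we get $k! \ge k^k e^{1-k} \ge \sqrt{e} \, (n/(2e))^{n/2}$. Since $\alpha < 1$, $3\sqrt{e} > 4$, and $\pi e < 9$,
  \begin{align*}
    \gamma(\delta) \ge 3 \sqrt{e} \, n \Bigl( \sqrt{\frac{72 n}{\pi e}} \, \frac{M D}{\delta} \Bigr)^n \ge 4n \Bigl( \frac{\sqrt{8n} \, M D}{\delta} \Bigr)^n.
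  \end{align*}
  Thus the prefactor in~\eqref{eq:uniform} is at most $\max\{\gamma(\delta),4n\}$.
\end{proof}

\begin{remark}[Relation to the original statement]\label{re:floor}
  Theorem 3 of~\cite{C22} asserts~\eqref{eq:main}, for $\eps < D/2$, with the prefactor $\gamma(\delta)$ alone. Theorem~\ref{th:main} gives exactly this inequality whenever $\gamma(\delta) \ge 4n$. In~\cite{C22}, the number $\gamma(\delta)/(6n)$ counts the points of a net of $\XX$, so the argument there presupposes $\gamma(\delta) \ge 6n$. Moreover, one can always choose $\delta(\eps)$ so that $\gamma(\delta(\eps)) \ge 4n$, because decreasing $\delta(\eps)$ preserves~\eqref{eq:delta}.

  For an arbitrary $\delta$ satisfying~\eqref{eq:delta}, some floor on the prefactor is necessary. Take $n = 1$, $\XX = [0,1]$, $\alpha = 1/2$, $u$ uniform on $\{-1,1\}$, and $f_1(x,u) = u + Mx$ with $M = 10^{-3}$. Then $F(x) = 1 + Mx$ and $\Scal = \{0\}$. The pair $\eps = 1/4$, $\delta = 1/2$ satisfies~\eqref{eq:delta}, since an error of at most $1/2$ leaves $\Fhat$ positive. For $N = 1$, with probability $1/2$ we have $\Fhat(x) = -1 + Mx < 0$ on $\XX$, and then $\Shat = \{1\}$. The bound without a floor would limit this probability to $\gamma(1/2) = 144 M/\sqrt{\pi} < 0.1$. \hfill$\bullet$
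\end{remark}

\begin{remark}[Sample guarantees]
  Using~\eqref{eq:uniform} directly, we have $\Db(\Shat,\Scal) \le \eps$ with probability at least $1 - \zeta$, for $\zeta \in (0,1)$, as soon as
  \begin{align*}
    N \ge \frac{37 n (L-\ell)^2}{\alpha \, \delta(\eps)^2} \Bigl( \log \frac{4n}{\zeta} + n \Bigl[ \log \frac{\sqrt{8n} \, M D}{\delta(\eps)} \Bigr]_+ \Bigr).
  \end{align*}
  In contrast to~\cite[Remark 1]{C22}, no factor $1/\alpha$ appears inside the logarithm. The reason is that~\eqref{eq:nonexp} gives $F_i$ the Lipschitz constant $M$ rather than $M/\alpha$. \hfill$\bullet$
\end{remark}

\section{Conclusions}

Exponential convergence of the sample average scheme for CVaR-based variational inequalities follows from Chernoff's bound for two sample means per component, one integration over the feasible set, and the continuity of the gap function. This argument is self-contained, and it yields the constants of~\cite{C22} once the prefactor is given a floor. Lemma~\ref{le:sandwich} and inequality~\eqref{eq:scalar} do not involve the variational inequality, so they also apply to other problems in which the CVaR of a bounded random variable is estimated from samples.

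\end{document}
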